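# Unweighted Implicit Matrix Factorization of Incoherent Data at Nearly the Privacy Cost of One Round

Claude

*Autonomous unpublished manuscript*

***Abstract*—In cross-silo matrix factorization, the server sees every round of alternating least squares (ALS). Standard privacy accounting makes the noise in each round grow polynomially with the number of rounds. We show that this growth can be avoided for the unweighted implicit loss on incoherent data. We perturb ALS with one slowly drifting noise path and prove that the whole transcript satisfies pure $\varepsilon$-differential privacy for single entries, on every input. Consider rank $d$ and an $n\times m$ matrix, $n\ge m$, whose singular vectors all have coherence at most $\mu$. With probability $0.99$, the noise in every round has norm at most $\eta=\tilde O(\sqrt{\mu dn/m}/\varepsilon)$, which is the noise of a single round up to logarithms. If the singular value $\sigma_d$ exceeds $d\eta$ by a logarithmic factor, the iterates approach the global optimum at the gap-free rate $\tilde O(1/t)$ for order $\sigma_d/\eta$ rounds. A shifted version needs only coherence and a public bound on the norm of the matrix. It finds $2k$-dimensional subspaces with spectral error $\sigma_{k+1}+\tilde O(\sqrt{\mu kn/m}/\varepsilon)$. For real matrices, we prove that this error is optimal up to logarithms when $\varepsilon\le1$ and $\log n\lesssim\mu\le m/k$.**

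## I. Introduction

Implicit matrix factorization (IMF) learns user and item profiles from a binary interaction matrix, usually by ALS [2]. When the matrix is divided among several parties, each round sends a new function of the private data to a server. A privacy guarantee must cover all of these messages together.

There are two standard ways to obtain differential privacy (DP) here. One can perturb every entry once and then iterate freely, but this noise overwhelms a sparse matrix. One can also perturb the messages. This is much cheaper for a single round, but over $T$ rounds composition multiplies the noise by $T$ for pure DP, or by about $\sqrt T$ for approximate DP.

Ran, Ye, Huang, Xu and Hu [1] designed DPIMF to escape both costs through one-off objective perturbation. Their best configuration gives observed and unobserved entries equal weight ($\alpha_0=1$), so that only the linear term of each subproblem needs noise. Their theorems concern one subproblem with the other factor fixed, whereas their threat model exposes the whole transcript. This leaves the question that motivates their design: *can an entire run of ALS be protected with about the noise of one round, and still approach the global optimum?*

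We answer yes for $\alpha_0=1$ and incoherent data. The answer rests on three observations.

First, a round reveals new information only to the extent that the profiles have moved. We can therefore keep the previous noise and add a small increment. The privacy cost becomes a weighted sum of squared movements.

Second, this sum is controlled by the *regret* of ALS, that is, the sum of its optimality gaps. The link is an exact determinant identity. Although the problem is nonconvex, the gap after $t$ rounds is $\tilde O(1/t)$, so the regret is polylogarithmic in $T$.

Third, the argument tolerates the movement caused by the noise itself. Noise can hold a few directions near a saddle point, but we show that their total contribution is a harmonic sum.

Our contributions are as follows.

1) We give a protocol whose whole transcript is pure $\varepsilon$-DP on every input, even against a server that chooses its queries arbitrarily (Theorem 1).
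2) For incoherent matrices whose $d$-th singular value is sufficiently above the noise, we prove global, gap-free convergence with nearly the noise of one round (Theorem 2 and Corollary 1).
3) We determine, up to logarithms, the error of pure-DP low-rank approximation of incoherent real matrices, when the output may have twice the target rank (Theorems 3 and 4). The upper bound removes $\delta$, the gap assumption and the polynomial dependence on the number of rounds from the guarantee of the private power method [4], [5].

Section II formulates the problem. Sections III and IV present a strawman and the full protocol, and Section V states the guarantees. Section VI discusses related work and Section VII concludes. The proofs are in the appendix.

## II. Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the sum of absolute entries, $A[i]$ for row $i$ of $A$, and $\operatorname{col}A$ for its column space. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides logarithmic factors. Arithmetic and sampling are exact.

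### A. Implicit Matrix Factorization

Let $Y\in\{0,1\}^{n\times m}$. At $\alpha_0=1$, the complementary loss of [1] is

$$L(P,Q)=\|Y-PQ^T\|_F^2+\lambda m\|P\|_F^2+\lambda n\|Q\|_F^2,\tag{1}$$

where $P\in\mathbb R^{n\times d}$ and $Q\in\mathbb R^{m\times d}$.

Write $Q=XA$, where $X$ has orthonormal columns and $A$ is invertible. For a noise matrix $N$, the perturbed objective $L(P,Q)-2\langle NA,P\rangle$ is minimized by

$$P=(YX+N)\,A\,(Q^TQ+\lambda mI)^{-1}.$$

The update uses the data only through the message $YX+N$, and $\operatorname{col}P=\operatorname{col}(YX+N)$. The update of $Q$ is symmetric. Thus ALS with objective perturbation is a post-processing of noisy subspace iteration, and we work with the subspaces. We do not impose the row-norm constraint of [1]. A movement budget will control sensitivity instead.

### B. Differential Privacy

*Definition 1 ([7]):* Real matrices $M,M'$ are neighbors if $\|M-M'\|_1\le1$. An algorithm $\mathcal A$ is $\varepsilon$-DP if $\Pr[\mathcal A(M)\in O]\le e^\varepsilon\Pr[\mathcal A(M')\in O]$ for all neighbors and all events $O$.

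For $M=Y$, this protects the presence or absence of any one interaction.

### C. Problem Formulation

The input is $M\in\mathbb R^{n\times m}$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. We assume $n\ge m\ge d$ and $n\ge2$, transposing if necessary. Put $M_t=M$ for even $t$ and $M_t=M^T$ for odd $t$. In round $t$, the server sends a matrix $X_t$ and receives an approximation of $M_tX_t$. The transcript of all rounds must be $\varepsilon$-DP.

*Definition 2:* $M$ is $\mu$-coherent if it has a full singular value decomposition whose orthogonal factors $U\in\mathbb R^{n\times n}$ and $V\in\mathbb R^{m\times m}$ satisfy $U_{ij}^2\le\mu/n$ and $V_{ij}^2\le\mu/m$.

This is the notion of [4], [5], with bases of the null spaces included. A null space of at least half the ambient dimension always has a basis of coherence $O(\log n)$, for instance a random one. We use coherence only for utility.

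Consider a single query whose rows have norm $\sqrt{\mu d/m}$. Up to its dependence on $\delta$, the Gaussian mechanism answers it with noise of operator norm about

$$\eta_0=\frac1\varepsilon\sqrt{\frac{\mu dn}{m}}.\tag{2}$$

This is our benchmark. Perturbing every entry of $M$ costs about $\sqrt n/\varepsilon$, which is larger by the factor $\sqrt{m/(\mu d)}$.

## III. A Strawman Solution

The direct solution draws fresh noise in each round. Its noise must grow even if the query never changes.

*Proposition 1:* Fix $X$. Let $N_1,\dots,N_T$ be independent centered matrices whose laws do not depend on $M$ and whose rows have covariance at most $b^2I$. If $(MX+N_t)_{t\le T}$ is $\varepsilon$-DP, then $b\ge\sqrt T\max_i\|X[i]\|/(e^\varepsilon-1)$.

*Proof:* Average the first rows of the messages and project on the direction of $X[i]$. This statistic has variance at most $b^2/T$. Its mean changes by $\|X[i]\|$ when $M_{1i}$ increases by one. The likelihood ratio of the two transcripts differs from $1$ by at most $e^\varepsilon-1$, so Cauchy–Schwarz gives the claim. ∎

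Repeating the first answer would cost nothing in this example. We extend that saving to queries that move.

## IV. The Full-fledged Protocol

### A. Overview

The protocol combines drifting noise, a public movement budget and a very sparse perturbation of the input. For a maximum number of rounds $T\ge2$, choose any $\Lambda\ge\log(2nT)$ and set

$$B=\frac{C_0\mu d\Lambda^3}{m},\qquad \ell=\log(1000nm),\qquad s=\frac{2\sqrt{B\ell}}{\varepsilon},\qquad h=\frac{2\ell}{\varepsilon}.$$

The noise level in the analysis is

$$\eta=C_1\Lambda s\sqrt n=O(\Lambda^3\eta_0).\tag{3}$$

Constants with subscripts are absolute and are fixed in the appendix.

### B. Drifting Noise

Let the $G_t$ be independent matrices with independent $\mathcal N(0,s^2/(t+1))$ entries. The noise in round $t$ is

$$N_t=N_{t-2}+G_t,\qquad N_{-1}=N_{-2}=0.$$

Every entry has variance at most $s^2(1+\log T)$. The path does not depend on the data and can be drawn before training.

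### C. Movement Budget

Put $D_t=X_t-X_{t-2}$, with $X_{-1}=X_{-2}=0$. The data holder answers round $t$ only if

$$\sum_{j\le t,\ j\equiv t\ (\mathrm{mod}\ 2)}(j+1)\,\|D_j[i]\|^2\le B\quad\text{for every row } i.\tag{4}$$

This test uses only public information.

### D. Sparse Smoothing

Gaussian noise alone does not give pure DP. Following the input-smoothing idea of Zou [16], the holder replaces $M$ by $M+h\Xi$ once. The entries of $\Xi$ are independent integers with $\Pr[\Xi_{ui}=z]\propto e^{-\ell|z|}$. With probability at least $0.998$, all of them are zero.

### E. Implementation

**Algorithm 1: ALS with drifting noise**

1. The holder draws $\Xi$ and sets $\bar M=M+h\Xi$.
2. The server draws a uniformly random $X_0\in\mathbb R^{m\times d}$ with orthonormal columns.
3. For $t=0,\dots,T-1$:
   - The holder halts if (4) fails. Otherwise it sends $Z_t=\bar M_tX_t+N_t$.
   - The server lets $X_{t+1}$ be the orthonormal basis of $\operatorname{col}Z_t$ closest to $X_{t-1}$ in Frobenius norm. For $t=0$, it takes $X_1=Z_0(Z_0^TZ_0)^{-1/2}$.

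Given the past, $Z_t$ has a density. So almost surely it has rank $d$ and the closest basis is unique. A round takes one sparse matrix product and $O(nd^2)$ further operations.

If $M$ is a sum of matrices held by $p$ silos, each silo runs the holder's part independently, with $\ell=\log(1000pnm)$. The server adds the messages, so the analysis applies with $s\sqrt p$ in place of $s$.

If user profiles stay inside the silos, one can take $M=Y^TY$. When every user has at most $K$ interactions, running with budget $\varepsilon/(2K^2)$ then protects a user's whole row.

## V. Theoretic Analyses

### A. Privacy Analysis

*Theorem 1:* The transcript of Algorithm 1, including its halting time, is $\varepsilon$-DP. This remains true if the server chooses each $X_t$ as an arbitrary function of earlier messages and independent randomness.

*Proof:* See Section A of the appendix. ∎

### B. Utility Analysis

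Let $\omega_r=d/(d-r+1)$. We have $\omega_r\le2$ for $r\le d/2$, and the average of $\omega_1,\dots,\omega_d$ is at most $1+\log d$. Write $|M_t|=(M_t^TM_t)^{1/2}$, and let $(\cdot)_+$ denote the positive part.

*Theorem 2:* Suppose that $M$ is $\mu$-coherent and $\sigma_d\ge C_2d\Lambda\eta$. Let $T_*=\min\{T,\lfloor c_0\sigma_d/\eta\rfloor\}$. With probability at least $0.99$, the following hold.

(a) Algorithm 1 answers the first $T_*$ rounds, and $\|Z_t-M_tX_t\|\le\eta$ in each of them.

(b) For all $1\le t\le T_*$ and $r\le d$,

$$\sigma_r(M_tX_t)\ge\sigma_r-C\Lambda\Big(\frac{\sigma_r}{t}+\omega_r\eta\Big).$$

(c) For all $C\Lambda\le t\le T_*$ and $1\le k\le d/2$,

$$\big\|(I-X_tX_t^T)\,(|M_t|-\sigma_{k+1}I)_+\big\|\le\frac{C\Lambda\sigma_{k+1}}{t}.$$

In particular, $\|M_t(I-X_tX_t^T)\|\le(1+C\Lambda/t)\,\sigma_{k+1}$.

*Proof:* See Section B of the appendix. ∎

Part (b) needs neither a spectral gap nor extra columns. It gives a global guarantee for the IMF loss.

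*Corollary 1:* Let $M=Y$. On the event of Theorem 2, for every even $t$ with $2\le t<T_*$, the server can compute rank-$d$ profiles $P,Q$ from $X_t,Z_t$ such that

$$L(P,Q)-\min L\le\frac{C\Lambda^2}{t}\sum_{r\le d}\sigma_r^2.$$

*Proof:* See Section C of the appendix. ∎

Running the same algorithm on a shifted matrix removes the assumption on $\sigma_d$ and makes the error purely additive.

*Theorem 3:* Given $d,\mu,\varepsilon$ and $R>0$, there is a protocol with an $\varepsilon$-DP transcript and $\tilde O(d+R/\eta_0)$ rounds that outputs $\hat U\in\mathbb R^{n\times d}$ and $\hat V\in\mathbb R^{m\times d}$ with orthonormal columns. Put

$$\zeta=C\log^4(2n+\varepsilon R)\cdot\frac1\varepsilon\sqrt{\frac{\mu dn}{m}}.$$

If $M$ is $\mu$-coherent and $\|M\|\le R$, then with probability at least $0.99$, for all $r\le d$ and $1\le k\le d/2$,

$$\sigma_r(\hat U^TM\hat V)\ge\sigma_r-\omega_r\zeta,$$

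$$\max\big\{\|(I-\hat U\hat U^T)M\|,\ \|M(I-\hat V\hat V^T)\|\big\}\le\sigma_{k+1}+\zeta.$$

On the same event, if $\sigma_k>\sigma_{k+1}$, the matrix $V_k$ of top $k$ right singular vectors satisfies $\|(I-\hat V\hat V^T)V_k\|\le\zeta/(\sigma_k-\sigma_{k+1})$. The same holds on the left.

*Proof:* See Section D of the appendix. ∎

### C. Optimality

For $d=2k$, the additive error in Theorem 3 has the optimal dependence on $\varepsilon$, $\mu$, $k$ and $n/m$, up to the logarithmic factor.

*Theorem 4:* Let $\varepsilon\le1$, $n\ge m\ge2$ and $C\log n\le\mu\le m/k$. Put $\sigma=c\,\varepsilon^{-1}\sqrt{\mu kn/m}$. Consider any $\varepsilon$-DP algorithm that outputs $\hat U\in\mathbb R^{n\times2k}$ with orthonormal columns. There is a $\mu$-coherent real matrix $M$ of rank $k$, with $\sigma_1=\dots=\sigma_k=\sigma$, such that with probability at least $1/2$,

$$\|(I-\hat U\hat U^T)M\|\ge\sigma/2\qquad\text{and}\qquad\sigma_k(\hat U^TM)\le\sigma/2.$$

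*Proof:* See Section E of the appendix. ∎

**Remark.** The utility results do not cover $\alpha_0\ne1$, and the hard matrices in Theorem 4 are not binary. Proposition 1 concerns individual messages. It does not rule out that independent noise, suitably averaged, reaches the final error of Theorem 3.

## VI. Related Work

Private ALS [3] composes its privacy loss over the rounds. DPIMF [1] supplies our loss and threat model, and the observation that $\alpha_0=1$ leaves only a linear term to protect.

Hardt and Roth [8], [4] showed that incoherence allows one to beat input perturbation, and proved a lower bound in terms of $\sqrt\mu$. The closest work to ours is the private power method of Hardt and Price [5]. For symmetric matrices, it has an $(\varepsilon,\delta)$-DP transcript and subspace error $\tilde O(\sqrt{\mu kT}/(\varepsilon(\sigma_k-\sigma_{k+1})))$, where $T=\tilde O(\sigma_k/(\sigma_k-\sigma_{k+1}))$. Theorem 3 removes the factor $\sqrt T$, has $\delta=0$, and remains meaningful without a gap. Our Lemma 2 adapts their potential argument, and Lemma 5 applies the sign-symmetry argument of [4], [5] to differences of iterates. Balcan et al. [9] improved the gap dependence and gave a gap-free bound with a stricter noise condition. For gap-free rates without noise, see [10].

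The algorithm of d'Orsi and Novikov [6] has subspace error $\tilde O(\sqrt{\mu k}/(\varepsilon(\sigma_k-\sigma_{k+1})))$ and needs only the leading subspace to be incoherent. That assumption is weaker than ours. Their algorithm satisfies approximate DP, needs a gap, and has a curator compute a singular value decomposition. Chen, Sridharan and Steurer [18] give centralized pure-DP algorithms for several low-rank problems by sampling sketches of convex relaxations.

Privatizing differences of consecutive gradients is an established idea in nonconvex optimization [11], [12], where it improves rates for finding stationary points. Correlated noise is also used to reduce the error in sums of gradients [13], [14]. The test (4) is a privacy filter in the spirit of [15]. Sparse smoothing was used for query release by Zou [16], following the existence result of Fitzsimons [17]. We prove the Gaussian version that we need. The main new ingredient here is the polylogarithmic bound on the movement of noisy ALS in Lemmas 3 and 4.

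## VII. Conclusion

For the unweighted loss on incoherent data, the privacy cost of an ALS transcript is controlled by the regret of the algorithm. One drifting noise path therefore protects the whole run at nearly the scale of a single round. It also gives a near-optimal, gap-free bound for pure-DP low-rank approximation. Unequal weights and weaker notions of coherence remain open for this protocol.

## Appendix

Lemmas 1–5 concern Algorithm 1 with $\Xi=0$ and with the test (4) removed, under the hypotheses of Theorem 2.

In Lemmas 1–4, we express vectors in the singular bases and pad vectors of length $m$ with zeros. Both $M$ and $M^T$ then act as the $n\times n$ matrix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m,0,\dots,0)$. Let $\Pi_r$ be the projection on the first $r$ coordinates, and put $\theta_r(t)=\sigma_r(\Sigma X_t)$. By interlacing, $\theta_r(t)\le\sigma_r$.

Every $w_0\in\operatorname{col}X_0$ has a *trajectory*

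$$w_{t+1}=Z_tX_t^Tw_t=\Sigma w_t+b_t,\qquad b_t=N_tX_t^Tw_t.$$

The map $w_0\mapsto w_t$ is a linear bijection onto $\operatorname{col}X_t$.

*Lemma 1:* For suitable $C_1$ and $c_1\le1$, the following hold with probability at least $0.996$.

(i) $\|N_t\|\le\eta$ and $\|\Pi_dN_t\|\le\eta\sqrt{d/m}$ for all $t<T$.

(ii) For each $r\le d$, there is an $r$-dimensional subspace $\mathcal W_r\subseteq\operatorname{col}X_0$ on which $\|\Pi_rw\|\ge\rho_r\|w\|$, where $\rho_r=c_1\sqrt{d/m}/\omega_r$.

*Proof:* A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$. Before padding, each $N_t$ has independent Gaussian entries of a common variance at most $2s^2\Lambda$. Taking $x=C\sqrt\Lambda$ and a union bound gives $\|N_t\|\le C_1\Lambda s\sqrt n$ and $\|\Pi_dN_t\|\le C_1\Lambda s\sqrt d$, except with probability $0.002$. This implies (i), since $n\ge m$.

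For (ii), write $X_0=G(G^TG)^{-1/2}$ with $G$ a standard Gaussian $m\times d$ matrix. For $2\le r\le d$, [19, Proposition A.3] gives

$$\Pr\Big[\sigma_r(\Pi_rG)\le\frac{d-r+1}{xe\sqrt d}\Big]\le x^{-(d-r+1)}.$$

The bound for $r=1$ follows up to a constant from the case $r=2$, or directly when $d=1$. Take $x$ to be a large constant, sum over $r$, and use the bound $\|G\|\le C\sqrt m$. Except with probability $0.002$, we obtain $\sigma_r(\Pi_rX_0)\ge\rho_r$ for all $r$. This is (ii). ∎

We fix $c_0=c_1/60$ and assume the event of Lemma 1 in Lemmas 2–4. Put $\delta_r=\omega_r\eta/(c_1\sigma_r)$. For large $C_2$, we have $\delta_r\le1/30$.

*Lemma 2:* If $w_0\in\mathcal W_r$, $t\le T$ and $t\delta_r\le1/30$, then $\|\Pi_rw_t\|\ge\frac12\sigma_r^t\rho_r\|w_0\|$.

*Proof:* Assume $w_0\neq0$. Rescale so that $\sigma_r=1$, and drop the index $r$. Lemma 1 gives $\|b_j\|\le\delta\|w_j\|$ and $\|\Pi b_j\|\le\delta\rho\|w_j\|$.

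Let $x_j=\|\Pi w_j\|$, $y_j=\|(I-\Pi)w_j\|$ and $q_j=\rho y_j/x_j$. Then $q_0\le1$. As long as $q_j\le2$, we have $\|w_j\|\le3x_j/\rho$, and hence

$$x_{j+1}\ge(1-3\delta)x_j,\qquad\rho y_{j+1}\le\rho y_j+3\delta x_j.$$

It follows that $q_{j+1}\le(q_j+3\delta)/(1-3\delta)\le q_j+10\delta$. By induction, $q_j\le2$ for all $j\le t$. Therefore $x_t\ge(1-3\delta t)x_0\ge\rho\|w_0\|/2$. ∎

*Lemma 3:* For $1\le t\le T_*$ and $r\le d$, we have $\theta_r(t)\ge\sigma_r-C\Lambda(\sigma_r/t+\omega_r\eta)$.

*Proof:* Fix a nonzero $w_0\in\mathcal W_r$, and put $g_j=\|\Sigma w_j\|/\|w_j\|$. We first claim that

$$g_{j+1}^2\ge g_j^2-\eta^2.\tag{5}$$

Normalize $\|w_j\|=1$. Then $g_{j+1}\ge|\langle\Sigma w_j,w_{j+1}\rangle|/\|w_{j+1}\|$. The right side is the length of the projection of $\Sigma w_j$ on the line through $w_{j+1}$. The distance from $\Sigma w_j$ to that line is at most $\|b_j\|\le\eta$, which proves (5).

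Let $t'=\min\{t,\lfloor1/(30\delta_r)\rfloor\}$, so that $t'\ge1$ and $1/t'\le1/t+60\delta_r$. By Lemma 2, some $j<t'$ satisfies

$$\frac{\|w_{j+1}\|}{\|w_j\|}\ge\sigma_r(\rho_r/2)^{1/t'}\ge\sigma_r\Big(1-\frac{C\Lambda}{t'}\Big).$$

Here we used $\rho_r\ge c_1/n$. The left side is at most $g_j+\eta$, so

$$g_j\ge\sigma_r-C\Lambda(\sigma_r/t+\omega_r\eta).$$

If this lower bound is below $\sigma_r/2$, the lemma is trivial after doubling $C$. Otherwise (5) gives $g_t\ge g_j-t\eta^2/g_j\ge g_j-2\eta$, because $t\eta\le\sigma_d$. The resulting bound on $g_t$ holds on the whole image of $\mathcal W_r$, which has dimension $r$. The min–max principle completes the proof. ∎

The next lemma bounds the movement by the regret.

*Lemma 4:* $\displaystyle\sum_{t\le T_*}(t+1)\|D_t\|_F^2\le Cd\Lambda^2$.

*Proof:* Put $\nu=\eta/\sigma_d$, so that $\nu T_*\le1$. By Lemma 3, for large $C_2$ there is an integer $t_0\le C\Lambda$ such that $\theta_r(t)\ge\sigma_r/2$ for all $r\le d$ and $t_0\le t\le T_*$. For these $t$, define the optimality gap

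$$\Gamma_t=\sum_{r\le d}\log\frac{\sigma_r}{\theta_r(t)}\in[0,d].$$

Lemma 3 and the harmonic sum $\sum_r\omega_r\le2d\Lambda$ give

$$\Gamma_t\le Cd\Lambda/t+Cd\Lambda^2\nu.\tag{6}$$

Let $A,A'$ have $d$ orthonormal columns, with principal angles $\varphi_1,\dots,\varphi_d$. Define

$$J(A,A')=-\log|\det A^TA'|=-\sum_i\log\cos\varphi_i.$$

The distance $\operatorname{dist}(A,A')=\min_O\|A-A'O\|_F$, taken over orthogonal $O$, is a metric on subspaces. It satisfies

$$\operatorname{dist}(A,A')^2=2\sum_i(1-\cos\varphi_i)\le2J(A,A').$$

Let $F_t$ be an orthonormal basis of $\operatorname{col}(\Sigma X_t)$. Since $\theta_d(t)\ge\sigma_d/2$, every unit vector in this space is within $2\nu\le1/2$ of $\operatorname{col}X_{t+1}$. Hence

$$J(X_{t+1},F_t)\le4d\nu^2.\tag{7}$$

Now compute $|\det X_{t+1}^T\Sigma X_t|$ in two ways, letting $\Sigma$ act on the right and then on the left:

$$e^{-J(X_{t+1},F_t)}\prod_r\theta_r(t)=e^{-J(X_t,F_{t+1})}\prod_r\theta_r(t+1).$$

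Taking logarithms gives the identity

$$J(X_t,F_{t+1})=\Gamma_t-\Gamma_{t+1}+J(X_{t+1},F_t).\tag{8}$$

The server's choice of basis ensures that $\|D_{t+2}\|_F=\operatorname{dist}(X_t,X_{t+2})$. Apply the triangle inequality through $F_{t+1}$, and then (7) and (8). For $t_0\le t\le T_*-2$, this yields

$$\|D_{t+2}\|_F^2\le4(\Gamma_t-\Gamma_{t+1})+32d\nu^2.$$

If this range of $t$ is nonempty, summation by parts over it gives

$$\sum_t(t+3)\|D_{t+2}\|_F^2\le4(t_0+2)\Gamma_{t_0}+4\sum_t\Gamma_t+Cd(\nu T_*)^2.$$

By (6), the right side is at most $Cd\Lambda^2$. The remaining terms have index at most $t_0+1$. They contribute at most $Cd\Lambda^2$, because $\|D_t\|_F^2\le4d$. ∎

*Lemma 5:* In the original coordinates, with probability at least $0.998$,

$$\|D_t[i]\|^2\le\frac{C\mu\Lambda}{m}\|D_t\|_F^2\quad\text{for all } t\le T\text{ and all rows } i.$$

*Proof:* Let $\xi_1,\dots,\xi_n$ be uniform signs, independent of each other and of the process. Put $O_t=V\operatorname{diag}(\xi_1,\dots,\xi_m)V^T$ for even $t$, and $O_t=U\operatorname{diag}(\xi_1,\dots,\xi_n)U^T$ for odd $t$. Then $M_tO_t=O_{t+1}M_t$.

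Replacing $X_0$ by $O_0X_0$ and each $G_t$ by $O_{t+1}G_t$ preserves their joint law and turns every $X_t$ into $O_tX_t$. Thus $D_t$ and $O_tD_t$ have the same law. They also have the same Frobenius norm, so it suffices to prove the bound for $O_tD_t$.

Condition on $D_t$. For even $t$, row $i$ of $O_tD_t$ is $\sum_j\xi_ja_j$, where $a_j=V_{ij}\,(V^TD_t)[j]$. Coherence gives $\sum_j\|a_j\|^2\le(\mu/m)\|D_t\|_F^2$. The same holds for odd $t$ with $U$ in place of $V$. Hoeffding's inequality in Hilbert space [20] states that

$$\Pr\Big[\big\|\textstyle\sum_j\xi_ja_j\big\|^2>x\sum_j\|a_j\|^2\Big]\le2e^{-x/2}.$$

Take $x=C\Lambda$ and a union bound over $t$ and $i$. ∎

### A. Proof of Theorem 1

Condition on the server's randomness. A transcript then determines all queries and all outcomes of the test (4). In particular, the set of possible transcripts does not depend on the data.

Fix a transcript, and put $Z_{-1}=Z_{-2}=0$. If the holder uses $\bar M=A$, then $Z_t-Z_{t-2}=A_tD_t+G_t$. The density of the transcript is therefore

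$$p(A)=a\exp\Big(-\frac1{2s^2}\sum_t(t+1)\|Z_t-Z_{t-2}-A_tD_t\|_F^2\Big).$$

The sum runs over the answered rounds, and $a$ does not depend on $A$. By (4),

$$-\frac{\partial^2\log p}{\partial A_{ui}^2}=\frac1{s^2}\Big(\sum_{t\text{ even}}(t+1)\|D_t[i]\|^2+\sum_{t\text{ odd}}(t+1)\|D_t[u]\|^2\Big)\le\kappa,$$

where $\kappa=2B/s^2=\varepsilon^2/(2\ell)$.

On input $M$, the density is $\mathbb E\,p(M+h\Xi)$. Let $g(x)$ be its logarithm as a function of one entry $x=M_{ui}$. This function has two properties.

- Shifting $\Xi_{ui}$ by one changes its probability by a factor of at most $e^\ell$. Hence $|g(x+h)-g(x)|\le\ell$.
- For each $\Xi$, the function $e^{\kappa x^2/2}p(M+h\Xi)$ is log-convex in $x$. Mixtures of log-convex functions are log-convex, so $g(x)+\kappa x^2/2$ is convex.

Thus $y\mapsto g(x+y)+\kappa y^2/2$ is convex. Its one-sided derivatives at $0$ lie between its chord slopes on $[-h,0]$ and $[0,h]$. Their absolute values are therefore at most

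$$\ell/h+\kappa h/2=\varepsilon.$$

So the log-density is $\varepsilon$-Lipschitz in each entry, and it changes by at most $\varepsilon\|M-M'\|_1$ between two inputs. ∎

### B. Proof of Theorem 2

The events of Lemmas 1 and 5 and the event $\Xi=0$ hold together with probability at least $0.99$. The constants in Lemmas 4 and 5 do not depend on $C_0$. We can therefore choose $C_0$ so that these lemmas imply (4) for every $t\le T_*$. Algorithm 1 then agrees with the process analyzed above. This proves (a), and Lemma 3 gives (b).

For (c), we solve a boundary value problem for the trajectory, as in the classical Lyapunov–Perron method. Rescale so that $\sigma_{k+1}=1$. Write $\Pi=\Pi_k$, $\rho=\rho_k$ and $\delta=2\eta/c_1$. Since $\sigma_d\le1$ and $\omega_k\le2$,

$$t\delta\le1/30,\qquad\|b_j\|\le\delta\|w_j\|,\qquad\|\Pi b_j\|\le\delta\rho\|w_j\|.$$

Choose $\gamma=C\Lambda/t\le1$ so that $(1+\gamma)^{-(t-1)}\le\rho/t$. The coordinates with $\sigma_j<1+\gamma$ contribute at most $\gamma$ to the norm in (c). It remains to consider $f=(\Sigma-I)v$, where $v$ is a unit vector supported on the coordinates with $\sigma_j\ge1+\gamma$.

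Inverses of $\Sigma$ below are taken on the range of $\Pi$. Since $(x-1)/x^j\le1/j$ for $x\ge1$,

$$\|\Sigma^{-j}f\|\le1/j\quad(j\ge1),\qquad\|\Sigma^{-t}f\|\le\rho/t.$$

By Lemma 2, the map $w_0\mapsto\Pi w_t$ is injective on $\mathcal W_k$. Counting dimensions, some $w_0\in\mathcal W_k$ has $\Pi w_t=f$. Put $S=\sum_{j<t}\|w_j\|$.

Solving the recursion backward on the range of $\Pi$, where $\|\Sigma^{-1}\|\le1$, gives

$$\|\Pi w_j\|\le\|\Sigma^{-(t-j)}f\|+\delta\rho S\qquad(j<t).$$

In particular, $\|w_0\|\le\|\Pi w_0\|/\rho\le1/t+\delta S$. Solving forward on the other coordinates, where $\|\Sigma\|\le1$, gives

$$\|(I-\Pi)w_j\|\le1/t+2\delta S\qquad(j\le t).$$

Summing the two bounds over $j<t$ yields $S\le2+\log t+3t\delta S$. Hence $S\le C\Lambda$ and

$$\|w_t-f\|=\|(I-\Pi)w_t\|\le C\Lambda/t.$$

Since $w_t\in\operatorname{col}X_t$, the first claim of (c) follows. The second follows from $\Sigma=\min(\Sigma,I)+(\Sigma-I)_+$. ∎

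### C. Proof of Corollary 1

Put $\tau=\lambda\sqrt{nm}$. Among the factorizations of a matrix $W$ of rank at most $d$, the least value of (1) is $\|Y-W\|_F^2+2\tau\|W\|_*$, where $\|\cdot\|_*$ is the nuclear norm. A rescaled singular value decomposition attains it. Consequently,

$$\min L=\|Y\|_F^2-\sum_{r\le d}(\sigma_r-\tau)_+^2.$$

Restrict to $W=AX_t^T$, and let $\Phi(A)$ be the resulting objective. It equals $\|YX_t-A\|_F^2+2\tau\|A\|_*$ plus a constant. Its minimizer $A^*$ has value $\|Y\|_F^2-\sum_r(\theta_r(t)-\tau)_+^2$.

The server soft-thresholds the singular values of $Z_t$ by $\tau$. The result $\hat A$ minimizes $\Phi(A)-2\langle N_t,A\rangle$, so strong convexity gives

$$\Phi(\hat A)-\Phi(A^*)\le2\langle N_t,\hat A-A^*\rangle-\|\hat A-A^*\|_F^2\le\|N_t\|_F^2\le d\eta^2.$$

Let $P,Q$ be the best factorization of $\hat AX_t^T$. By Theorem 2(b), its excess loss is at most

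$$2\sum_r\sigma_r(\sigma_r-\theta_r(t))+d\eta^2\le\frac{C\Lambda}t\sum_r\sigma_r^2+C\Lambda\eta\sum_r\omega_r\sigma_r.$$

The $\omega_r$ increase and the $\sigma_r$ decrease. Chebyshev's sum inequality therefore gives $\sum_r\omega_r\sigma_r\le2\Lambda\sum_r\sigma_r$. The claim follows from $\eta\le\sigma_d/t$. ∎

### D. Proof of Theorem 3

Run Algorithm 1 with budget $\varepsilon/2$ on

$$H=2RI+\tilde M,\qquad\tilde M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}.$$

The map $M\mapsto H$ doubles $\ell_1$ distances, so Theorem 1 gives $\varepsilon$-DP.

If $\|M\|\le R$, the spectrum of $H$ lies in $[R,3R]$ and its top $m$ eigenvalues are $2R+\sigma_r$. Let $u_j,v_j$ be the singular vectors of $M$. The vectors $(u_j,\pm v_j)/\sqrt2$ for $j\le m$ and $(u_j,0)$ for $j>m$ form an eigenbasis of $H$. So $H$ is $\mu(n+m)/m$-coherent, and we use this value in the algorithm.

Take $\Lambda=C\log(2n+\varepsilon R)$. The resulting noise level satisfies $1/\varepsilon\le\eta\le C\Lambda^3\eta_0$. If necessary, increase $R$ to a large constant times $d\Lambda\eta$, keeping $\Lambda$ fixed. Take $T=\lfloor c_0R/\eta\rfloor$. Then $\Lambda\ge\log(2(n+m)T)$, and Theorem 2 applies with $T_*=T$. The number of rounds is as claimed.

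By Theorem 2(b), there is an $r$-dimensional subspace of $\operatorname{col}X_{T-1}$ whose unit vectors $w$ satisfy

$$\|Hw\|\ge2R+\sigma_r-C\Lambda\omega_r\eta.$$

By the power mean inequality, the Rayleigh quotient of $H$ at $Hw$ is $w^TH^3w/w^TH^2w\ge\|Hw\|$. Adding noise of norm at most $\eta$ moves the unit vector $Hw/\|Hw\|$ by at most $2\eta/R$. This changes the quotient by at most $12\eta$. Hence the $r$-th eigenvalue of $X_T^T\tilde MX_T$ is at least $\sigma_r-C\Lambda\omega_r\eta$.

Choose $\hat U,\hat V$ so that their column spaces contain those of the upper and lower blocks of $X_T$. Then $\operatorname{col}X_T\subseteq\operatorname{col}\hat U\oplus\operatorname{col}\hat V$. The compression of $\tilde M$ to the larger space has eigenvalues $\pm\sigma_r(\hat U^TM\hat V)$. Interlacing proves the first bound.

Next apply Theorem 2(c) at time $T$ and keep the lower block. With $\Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$, we obtain

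$$\|(I-\hat V\hat V^T)\,V_k\,(\Sigma_k-\sigma_{k+1}I)\|\le C\Lambda\eta\le\zeta.$$

The subspace bound follows by inverting $\Sigma_k-\sigma_{k+1}I$. The spectral bound follows because $|M|$ differs from $V_k(\Sigma_k-\sigma_{k+1}I)V_k^T$ by a matrix of norm at most $\sigma_{k+1}$. The upper block gives the same bounds for $\hat U$. ∎

### E. Proof of Theorem 4

Let $m'=\lceil2m/\mu\rceil$, so that $k\le m'\le3m/\mu\le m/2$. The discrete cosine matrix of order $j$ is orthogonal and has squared entries at most $2/j$. Let $V$ be block diagonal, with such blocks of orders $m'$ and $m-m'$. Its squared entries are at most $\mu/m$.

Let $U$ be a uniformly random $n\times n$ orthogonal matrix. With probability at least $0.9$, all its squared entries are at most $C(\log n)/n\le\mu/n$. Using the first $k$ columns of $U$ and $V$, put $M=\sigma U_kV_k^T$. This matrix has at most $nm'$ nonzero entries, so

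$$\|M\|_1\le\sqrt{nm'}\,\sigma\sqrt k\le2cnk/\varepsilon.$$

Call an output *successful* if $\|\hat U^TU_k\|_F^2>k/4$. An unsuccessful output satisfies both inequalities in the theorem. Suppose, for a contradiction, that the algorithm succeeds with probability above $1/2$ on every such $M$ with $U_{ij}^2\le\mu/n$.

Run the algorithm on the zero matrix, independently of $U$. By group privacy, its output is successful for $U$ with probability at least $0.45\,e^{-2cnk-1}$.

On the other hand, fix $\hat U$. The function $\|\hat U^TU_k\|_F$ is $1$-Lipschitz in $U$ for the Frobenius norm. Its mean is at most $\sqrt{2k^2/n}\le\sqrt k/4$, because $n\ge\mu k\ge32k$. The law of $U_k$ is the same under $O(n)$ and $SO(n)$. On $SO(n)$, a $1$-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-(n-2)x^2/24}$ [21, Theorem 5.17]. The probability of success is therefore at most $e^{-c'nk}$, for an absolute constant $c'>0$.

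Take $c=c'/4$. The two estimates contradict each other for large $n$, and the hypothesis $C\log n\le\mu\le n$ ensures that $n$ is large. ∎
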